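\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\DM}{DM}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dum}{dum}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{THE TREATMENT OF DUMMIES AND A QUANTITATIVE SHAPLEY THEOREM FOR MONOTONE GAMES}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the division of revenue among $m\ge3$ museums, or any other agents, on the domain of all monotone games. Take two rules that distribute the whole revenue in non-negative shares, and that are anonymous and additive (over any number of periods) up to a fraction $\eps$ of the revenue. We prove that, if the totals they pay to dummies never differ by more than $\eps$, then their allocations never differ by more than $C\sqrt{\eps}$ in total variation. The constant $C$ does not depend on $m$, and the exponent is the best possible. In particular, Shapley's characterization of his value is stable on this domain, uniformly in the number of agents. The main step shows that every such rule is within $C\eps$ of an exactly additive and anonymous value.
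\end{abstract}

\section{Introduction}

The Shapley value is the standard solution to the museum pass problem. \citet{GZ03} proposed it, and \citet{BM15} derived it from equal treatment of equals, revenue additivity and dummy, in parallel with the theorem of \citet{Sh53}. \citet{MS23} allowed dummy museums to be paid, as long as they receive no more than the others, and obtained compromises between the Shapley and uniform rules. They end by asking that the role of dummies be reconsidered in other models, and by expressing a belief: most of the disagreement among distributive ideologies should be explained by their treatment of null individuals.

We turn this belief into an inequality and prove it for monotone games. Two rules can be compared in two ways. Their \emph{disparity} is the largest fraction of the revenue that must change hands, in some problem, to pass from one allocation to the other. Their \emph{disparity on dummies} is the largest difference between the totals that they pay to dummies. The second never exceeds the first. It also looks far less informative, since it ignores all problems without dummies and says nothing about the division among productive agents.

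Our main result (Theorem \ref{main}) concerns rules with non-negative shares for which neither the names of the museums nor the calendar of settlements can move more than a fraction $\eps$ of the revenue. For any two such rules,
$$
\text{disparity on dummies}\le\eps\quad\Longrightarrow\quad\text{disparity}\le C\sqrt\eps ,
$$
where $C$ is an absolute constant. If one of them is the Shapley rule, this is a quantitative version of Shapley's theorem: a rule that satisfies anonymity, additivity and dummy up to $\eps$ is within $C\sqrt\eps$ of the Shapley value, however many agents there are. The square root cannot be improved, even when only additivity is relaxed (Theorem \ref{sharp}).

The difficulty lies in the independence of $m$. Shapley's argument expands a game in unanimity games, and the absolute values of the coefficients may have a sum that is exponential in $m$, as they do for majority games. Errors in the axioms are multiplied by that sum, so the argument says nothing about a large program whose rule meets the axioms within one percent. We proceed differently. We first show that an almost anonymous and almost additive rule is within $C\eps$ of a linear anonymous value, whatever it pays to dummies (Theorem \ref{ulam}). We then recover that value from the payments to dummies, using groups of dummies of geometrically increasing sizes.

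The closest earlier results assume the axioms exactly. The linear, efficient and anonymous values are described by \citet{RVZ98}; see also \citet{RD13} and \citet{Ma13}. That such a value is determined by its payments to dummies, which is the case $\eps=0$ of our theorem, follows from Shapley's argument. Questions about approximate additivity go back to \citet{Hy41}, and \citet{KR83} obtained a dimension-free answer for real set functions. In social choice, \citet{Ka02} and \citet{Mo12} proved quantitative versions of Arrow's theorem that are uniform in the number of voters. We know of no earlier result of that kind for the additivity, anonymity and dummy axioms.

Sections 2, 3 and 4 set out the model, the rules and the axioms. Section 5 contains the theorems and their proofs, and Section 6 discusses related work and open questions.

\section{Benchmark model}

Let $M=\{1,\dots,m\}$, with $m\ge3$, be the set of \textbf{museums}. A \textbf{problem} is a non-decreasing function $v:2^M\to[0,1]$ with $v(\emptyset)=0$ and $v(M)=1$. The number $v(S)$ is the fraction of the revenue that a pass restricted to $S$ would raise. We write $\G$ for the set of all problems, that is, of all normalized monotone games. Museum $i$ is \textbf{dummy} if $v(S\cup\{i\})=v(S)$ for all $S$, and $\DM(v)$ is the set of dummies.

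\begin{example}
In \citet{GZ03}, a pass holder counts for $S$ when she visits at least one museum in $S$. Other holders may want the pass only if it covers two particular museums, or any three from a list. In general, a holder is a problem with values in $\{0,1\}$. Every problem is a convex combination of such holders, namely of the indicators of its upper level sets.
\end{example}

A \textbf{rule} is a mapping $R:\G\to\mathbb R^m_+$ with $\sum_iR_i(v)=1$. If negative shares are allowed, we speak of a \textbf{value}. For $K\subseteq M$ we write $x_K=\sum_{i\in K}x_i$. The distance between two allocations is
$$
\rho(x,x')=\tfrac12\sum_{i\in M}|x_i-x'_i|=\max_{K\subseteq M}|x_K-x'_K| .
$$
The \textbf{disparity} and the \textbf{disparity on dummies} of two values are
$$
\dist(R,R')=\sup_{v\in\G}\rho\big(R(v),R'(v)\big),\qquad
\dum(R,R')=\sup_{v\in\G}\big|R_{\DM(v)}(v)-R'_{\DM(v)}(v)\big| .
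$$

\section{Allocation rules}

For $1\le s\le m-1$, let $v_s^{+i}$ and $v_s^{-i}$ be the averages of $v$ over the sets of size $s$ that do and do not contain $i$.

\medskip
\textbf{Linear values}. For each $b\in\mathbb R^{m-1}$, each $v\in\G$ and each $i\in M$,
$$
R^b_i(v)=\frac1m+\frac1m\sum_{s=1}^{m-1}b_s\big(v_s^{+i}-v_s^{-i}\big).
$$

The \textbf{uniform rule} $R^U$ corresponds to $b=(0,\dots,0)$ and the \textbf{Shapley rule} $R^{Sh}$ to $b=(1,\dots,1)$. Their convex combinations are the egalitarian Shapley values of \citet{Jo96}.

We shall use a probabilistic form of this definition. Let $S_s$ consist of the first $s$ museums in a uniformly random ordering. Given $K\subseteq M$, put
$$
U_s=|S_s\cap K|-\frac{s|K|}{m},\qquad \nu_s=\frac{s(m-s)}m .
$$
The covariance of $v(S_s)$ with the indicator of $i\in S_s$ is $\nu_s(v_s^{+i}-v_s^{-i})/m$. Hence
\begin{equation}\label{cov}
R^b_K(v)=\frac{|K|}m+\sum_{s=1}^{m-1}\frac{b_s}{\nu_s}\,\E[v(S_s)U_s].
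\end{equation}
The variable $U_s$ is a centered hypergeometric variable with variance $\nu_s|K|(m-|K|)/(m(m-1))$.

\section{Properties}

Let $\eps\ge0$. Each of the first three axioms reduces to a usual one when $\eps=0$, and we then drop the prefix. The first limits the influence of names. For a permutation $\pi$ of $M$, let $(\pi v)(\pi S)=v(S)$ and $(\pi x)_{\pi(i)}=x_i$.

\medskip
\textbf{$\eps$-anonymity}. For each $v\in\G$ and each permutation $\pi$, $\rho(R(\pi v),\pi R(v))\le\eps$.
\medskip

\citet{MS23} interpret revenue additivity as independence of the timing of payments. Suppose that the year is divided into any number of periods, and that period $j$ brings a fraction $\lambda_j$ of the revenue. The next axiom bounds the effect of settling once a year rather than once a period.

\medskip
\textbf{$\eps$-revenue additivity}. For each finite family $v_j\in\G$ and all $\lambda_j\ge0$ with $\sum_j\lambda_j=1$,
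$$
\rho\Big(R\big(\textstyle\sum_j\lambda_jv_j\big),\ \sum_j\lambda_jR(v_j)\Big)\le\eps .
$$

The third caps the budget for solidarity.

\medskip
\textbf{$\eps$-dummy}. For each $v\in\G$, $R_{\DM(v)}(v)\le\eps$.
\medskip

The last two adapt axioms of \citet{MS23} to our domain.

\medskip
\textbf{Order preservation with dummies}. If $i\in\DM(v)$ and $j\notin\DM(v)$, then $R_i(v)\le R_j(v)$.

\medskip
\textbf{Independence of visits distribution}. If $i\in\DM(v)\cap\DM(v')$, then $R_i(v)=R_i(v')$.

\section{Results}

All constants in $O(\cdot)$ are absolute. We write $\med$ for the median of three numbers, and $\clip_H(u)=\med(-H,u,H)$.

We need three facts about a hypergeometric variable $Y$ with $y$ draws and variance $V$. First, $\Pr(|Y-\E Y|\ge t)\le2e^{-2t^2/y}$ \citep{Ho63}. The other two hold because $Y$ is distributed as a sum of independent Bernoulli variables \citep{VM82}. Its fourth central moment is at most $3V^2+V$. Its characteristic function has modulus at most $\exp(-2V\sin^2(\theta/2))$, so that, by Fourier inversion,
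\begin{equation}\label{local}
\text{the $j$-th differences of $x\mapsto\Pr(Y=x)$ are }O\big(V^{-(j+1)/2}\big),\qquad j=0,1,2 .
\end{equation}

\subsection{Almost additive rules}

Our first result makes no assumption about dummies.

\begin{theorem}\label{ulam}
There is an absolute constant $C$ such that, for all $m\ge3$ and $\eps\ge0$, every rule $R$ on $\G$ that satisfies $\eps$-anonymity and $\eps$-revenue additivity has $\dist(R,R^b)\le C\eps$ for some $b\in\mathbb R^{m-1}$.
\end{theorem}

The proof uses four lemmas. The first describes the share of one third of the museums by a linear functional on a planar grid. The next two show that only a neighborhood of the diagonal of the grid matters. The fourth shows that, in this neighborhood, repeatedly passing from a coalition to a disjoint one removes almost everything that linear values do not see.

Let $k=\lfloor m/3\rfloor$, so that $3\le m/k\le5$. Coalitions of size $k$ suffice to compare allocations:
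\begin{equation}\label{ksets}
\rho(x,x')\le3\max_{|K|=k}|x_K-x'_K| .
\end{equation}
Indeed, $\rho$ is attained at a set $L$ with $|L|\le m/2$. Averaging $x_K-x'_K$ over the $k$-subsets of $L$, or over its $k$-supersets if $|L|<k$, gives $x_L-x'_L$ multiplied by $k/|L|$ or by $(m-k)/(m-|L|)$. Both factors exceed $1/3$.

Let $\Gamma_{p,q}=\{0,\dots,p\}\times\{0,\dots,q\}$ and $\Gamma=\Gamma_{k,m-k}$. The \emph{level} of a point $(x,y)$ is $s=x+y$. For a real function $w$ on a grid or on $2^M$, let $\|w\|$ be its largest total variation along an increasing chain. Let $\W$ be the space of functions on $\Gamma$ that vanish at the origin. A \emph{staircase} is a non-zero, non-decreasing element of $\W$ with values in $\{0,1\}$.

A function $w$ that vanishes at the bottom element is the difference of the non-decreasing functions $(\bar w\pm w)/2$, where $\bar w$ is the largest variation of $w$ along a chain ending at the given point. These two functions have all the symmetries of $w$, and their top values add up to $\|w\|$. Consequently, the norm $\|\Lambda\|$ of a linear functional on $\W$ is the maximum of $|\Lambda(f)|$ over staircases $f$.

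For $|K|=k$, let $v^K(x,y)$ be the average of $v(S)$ over the sets with $|S\cap K|=x$ and $|S\setminus K|=y$. Averaging over orderings of $K$ and of $M\setminus K$ shows that $\|v^K\|\le\|v\|$. Conversely, $w\in\W$ defines the function $w_K(S)=w(|S\cap K|,|S\setminus K|)$.

We call a linear functional $\Lambda$ on $\W$ \emph{$\eps$-coherent} if
\begin{equation}\label{coh}
\Big|\sum_j\frac{|M_j|}k\,\Lambda(v^{K_j})\Big|\le\eps\|v\|
\end{equation}
whenever the sets $M_j$ partition $M$, each $K_j$ is a $k$-subset of $M_j$, and $v:2^M\to\mathbb R$ vanishes at $\emptyset$ and depends only on the numbers $|S\cap M_j|$.

\begin{lemma}\label{lin}
If $R$ satisfies anonymity and $\eps$-revenue additivity, there is a $10\eps$-coherent $\Lambda$ such that $|R_K(v)-k/m-\Lambda(v^K)|\le2\eps$ for all $v\in\G$ and $|K|=k$.
\end{lemma}

\begin{proof}
On the convex hull of the staircases, put $\varphi(w)=R_K(w_K)-k/m$. This does not depend on $K$. By $\eps$-revenue additivity, the concave envelope $\varphi^+$ and the convex envelope $\varphi^-$ satisfy $\varphi^+-\eps\le\varphi\le\varphi^-+\eps$. The separation theorem gives an affine function between $\varphi^+-\eps$ and $\varphi^-+\eps$, hence within $\eps$ of $\varphi$. Since $w(k,m-k)=1$ on the hull, this function extends to a linear functional $\Lambda$.

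The problem $(v^K)_K$ is the average of $\pi v$ over the permutations that preserve $K$, and $R_K(\pi v)=R_K(v)$ for each of them. So $|R_K(v)-k/m-\varphi(v^K)|\le\eps$, which gives the stated inequality.

If $v\in\G$ is as in \eqref{coh}, then $R(v)$ is constant on each $M_j$. Therefore $\sum_j(|M_j|/k)(R_{K_j}(v)-k/m)=0$, and the left side of \eqref{coh} is at most $2\eps m/k\le10\eps$. For general $v$, apply this to its two non-decreasing parts.
\end{proof}

By \eqref{cov}, $R^b_K(v)=k/m+\Lambda_b(v^K)$, where $\Lambda_b(w)=\sum_sb_s\E[w_K(S_s)U_s]/\nu_s$. The last paragraph of the proof shows that $\Lambda_b$ is $0$-coherent.

Let $A\ge10^4$ be an integer, to be fixed at the end as an absolute constant. Given $\sigma\ge A^2$, let $\omega(x)=\lceil2A(\sigma+x/\sigma)\rceil$, a function whose increments are $0$ or $1$. The \emph{band} is the set of $(x,y)\in\Gamma$ with $|y-2x|\le4\omega(x)$. The next lemma is a finite and approximate counterpart of the diagonal property of non-atomic values \citep{Ne77}.

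\begin{lemma}\label{tail}
If $\Lambda$ is $\eps$-coherent and $g\in\W$ vanishes on the band, then
$$|\Lambda(g)|\le\big(\eps+12e^{-A^2}\|\Lambda\|\big)\|g\| .$$
\end{lemma}

\begin{proof}
Partition $M$ into $M_1,M_2,M_3$ with $|M_1|=k$ and $|M_2|,|M_3|\in\{k,k+1\}$. Write $x_j=|S\cap M_j|$, and define
$$
\mu=\med(x_1,x_2,x_3),\qquad \tilde y=\med\big(2\mu-\omega(\mu),\,x_2+x_3,\,2\mu+\omega(\mu)\big),\qquad v(S)=g(x_1,\tilde y).
$$
The number $\tilde y$ lies between $x_2+x_3$ and $2\mu$, so $(x_1,\tilde y)\in\Gamma$. It is non-decreasing in $S$, so $\|v\|\le\|g\|$.

Call an ordering of a set containing $M_i\cup M_j$ \emph{good for $(i,j)$} if all its initial segments satisfy $|x_i-x_j|\le\omega(\min(x_i,x_j))$. We claim that a random ordering is good with probability at least $1-\eta$, where $\eta=2e^{-A^2}$. Let $Z_t$ be the value of $x_i-x_j$ when $x_i+x_j=t$. The sizes of the two classes differ by at most one, so a non-zero $Z_t$ moves away from zero with probability at most $1/2$. Thus $e^{-\theta^2t/2}\cosh(\theta Z_t)$ is a supermartingale. With $\theta=A/\sigma$, the maximal inequality shows that, with probability at least $1-\eta$, we have $|Z_t|<A\sigma+At/(2\sigma)$ for all $t$. The claim follows from $t=2\min(x_i,x_j)+|Z_t|$ and $A\le\sigma$.

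Take $k$-sets $K_j\subseteq M_j$. The function $v^{K_j}$ is the average, over the orderings of $M\setminus K_j$, of the functions that evaluate $v$ at $x$ members of $K_j$ together with the first $y$ museums in the ordering. Each of them has norm at most $\|g\|$. Note also that $\mu$ lies between any two of $x_1,x_2,x_3$.
\begin{itemize}
\item Let $j=1$. If the ordering is good for $(2,3)$, then $|x_2+x_3-2\mu|\le\omega(\mu)$, so $\tilde y=y$ and the function equals $g$. Hence $\|v^{K_1}-g\|\le2\eta\|g\|$.
\item Let $j=2$. If the ordering is good for $(1,3)$, then $|\mu-x_1|\le\omega(x_1)$, so $|\tilde y-2x_1|\le\omega(\mu)+2|\mu-x_1|\le4\omega(x_1)$ and the function is zero. Hence $\|v^{K_2}\|\le\eta\|g\|$. The case $j=3$ is the same.
\end{itemize}
Since $|M_j|/k\le2$, the lemma follows from \eqref{coh}.
\end{proof}

Define the dual of $w\in\W$ by $w^*(x,y)=w(k,m-k)-w(k-x,m-k-y)$, and put $\Lambda^*(w)=\Lambda(w^*)$. This corresponds to the duality $v^*(S)=v(M)-v(M\setminus S)$, and it preserves norms and coherence. For a staircase $f$, let $z(f)$ be the largest $z\le k$ with $f(z,2z)=0$. We have $z(f)+z(f^*)\le k$. Otherwise the point $(k-z(f^*),m-k-2z(f^*))$, where $f=1$, would lie below $(z(f),2z(f))$.

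Let $f$ be a staircase with $z=z(f)\le k/2$. We associate with it
$$
\sigma=\max(\sqrt z,A^2),\qquad h=\lceil20A\sigma\rceil,\qquad \hat x=\med(z-3h,\,x,\,z+3h),
$$
and the \emph{window} of levels $|s-3z|\le5h$. There are two cases.
\begin{itemize}
\item In the \emph{small case}, $z\le A^4$, the levels in the window are at most $4A^4$.
\item In the \emph{large case}, $z>A^4$, we have $h\le21z/A$. The levels in the window satisfy $2.9\sigma^2\le s\le\min(3.1\sigma^2,0.51m)$, and their points with $|x-z|\le3h$ lie in the interior of $\Gamma$.
\end{itemize}
The \emph{truncation} $f^\circ$ is $0$ at the levels below the window and $1$ at those above it. In the window, $f^\circ(x,y)$ equals $f(x,y)$ in the small case and $f(\hat x,s-\hat x)$ in the large case. It is a staircase, because $(x,y)\mapsto(\hat x,s-\hat x)$ is non-decreasing.

\begin{lemma}\label{short}
Let $\Lambda$ be $\eps$-coherent. After replacing $\Lambda$ by $\Lambda^*$ if necessary, there is a staircase $f$ with $z(f)\le k/2$ and $\|\Lambda\|\le2|\Lambda(f^\circ)|+4\eps$.
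\end{lemma}

\begin{proof}
By duality we may take $f$ with $|\Lambda(f)|=\|\Lambda\|$ and $z\le k/2$. Points of the band satisfy $|y-2x|\le h-2+|x-z|$, and $s-3z=3(x-z)+(y-2x)$. If such a point is in the window, then $|x-z|\le3h$. If it is above the window, then $x>z+h$ and $y\ge2z+2$, so $f=1$. If it is below, then $x<z-h$ and $y\le2z$, so $f=0$. Thus $f-f^\circ$ vanishes on the band. Its norm is at most $2$, and Lemma \ref{tail} applies.
\end{proof}

For a function $w$ on $\Gamma_{p,q}$, with $p\le q$, define
$$
(Pw)(x,y)=\E\,w(Y,s-Y),\qquad(\partial w)(x,y)=w(x+1,y)-w(x,y+1),
$$
where $Y$ counts the marked items in $y$ draws without replacement from $q$ items, $p$ of them marked. The function $\partial w$ is defined on $\Gamma_{p-1,q-1}$. On $\Gamma$, put $T=-\frac{m-k}kP$. If $K$ and $K'$ are disjoint $k$-sets, then $(w_K)^{K'}=Pw$. This fact and \eqref{coh}, applied to the partition $\{K,M\setminus K\}$, give
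\begin{equation}\label{T}
\|Tw\|\le4\|w\|,\qquad|\Lambda(w)-\Lambda(Tw)|\le\eps\|w\|
\end{equation}
for every $\eps$-coherent $\Lambda$. Finally, for $1\le s\le m-1$, let $\chi_s\in\W$ vanish outside level $s$ and satisfy
$$
\chi_s(x,s-x)=\clip_{A^5\sqrt{\nu_s}}(x-ks/m).
$$
These functions do not depend on $f$, and $\chi_s^*=\chi_{m-s}$. We write $\lesssim$ for an inequality that holds up to a factor $A^{O(1)}$.

\begin{lemma}\label{smooth}
Let $f$ be a staircase with $z(f)\le k/2$, and let $w=T^Af^\circ$. Then
$$
w=a+\sum_sc_s\chi_s+g+g',
$$
where $c_s\in\mathbb R$ and $a,g,g'\in\W$, the function $a$ depends only on the level, $g$ vanishes on the band, $\|a\|+\|g\|\lesssim4^A$, and $\|g'\|\lesssim2^{-A}$.
\end{lemma}

\begin{proof}
The operator $T$ acts level by level, so $w$ is constant on each level outside the window. Also $\|w\|\le4^A$. Conditioning on draw number $y+1$ gives $\partial P=-(p/q)P\partial$ on $\Gamma_{p,q}$.\footnote{This is the familiar relation behind the spectrum of the Kneser graphs.} Therefore
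\begin{equation}\label{comm}
\partial w=P^A\partial f^\circ,\qquad\partial^2w=(-\gamma)^AP^A\partial^2f^\circ,\qquad\gamma=\frac{k-1}{m-k-1}\le\frac12 .
\end{equation}
(The second identity is vacuous if $k=1$.) At levels $0$ and $m$, and outside the window, we take $a=w$ and let the other terms be zero. We write $a_s$ for the value of $a$ at level $s$.

\emph{The small case.} On each remaining level, let $a_s+c_s(x-ks/m)$ agree with $w$ at two consecutive points, let $g'$ be the remainder, and let $g=0$. There are at most $4A^4$ such levels. On them $|x-ks/m|\le4A^4$, so the clipping in $\chi_s$ is inactive. By \eqref{comm}, $|c_s|\le1$ and $|\partial^2w|\le2^{1-A}$. The required bounds follow.

\emph{The large case: smoothing.} Let $\Delta_1$ and $\Delta_2$ be the forward differences in $x$ and $y$. For a function $u$ on a grid, let $I_s(u)$ be the maximum of $|\Delta_1u|$ and $|\Delta_2u|$ at level $s$. We claim that
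\begin{equation}\label{claim}
\sum_sI_s(P^2\partial^jf^\circ)\lesssim\sigma^{-j},\qquad j=1,2 .
\end{equation}
From the definition of $P$,
\begin{equation}\label{inc}
\begin{aligned}
\Delta_1Pu(x,y)&=\E\,\Delta_2u(Y,s-Y),\\
\Delta_2Pu(x,y)&=\tfrac pq\,\E\,\Delta_1u(Y',s-Y')+\big(1-\tfrac pq\big)\E\,\Delta_2u(Y'',s-Y''),
\end{aligned}
\end{equation}
where $Y'$ and $Y''$ arise from $y$ draws among $q-1$ items, of which $p-1$ and $p$, respectively, are marked. In particular, $I_s(Pu)\le I_s(u)$.

For each level $t$, consider the two sequences $x\mapsto\Delta_if^\circ(x,t-x)$, $i=1,2$. They take values in $\{0,1\}$ and are constant on each of the half-lines $x<z-3h$ and $x>z+3h$. Let $e_t$ count the half-lines on which they equal one, and let $n_t$ count their ones with $|x-z|\le3h$. By monotonicity, $\sum_te_t\le4$. Moreover, $\sum_tn_t=O(h)$, because the edges counted lie on $O(h)$ rows and columns, and $f^\circ$ jumps at most once on each. Only levels $s$ with $n_{s+j}+e_{s+j}>0$ contribute to \eqref{claim}, and they satisfy $\sigma^2\le s\le0.51m$.

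At level $s$, the function $\Delta_i\partial^jf^\circ$ is the $j$-th difference of one of these sequences, with $t=s+j$. If $s/5\le y\le0.6m$, the variables in \eqref{inc} have variance at least a constant times $\sigma^2$. By \eqref{local}, each single point then contributes $O(\sigma^{-j-1})$ to the expectations in \eqref{inc}, and each half-line contributes $O(\sigma^{-j})$. For such $y$, the increments of $P\partial^jf^\circ$ at level $s$ are therefore
\begin{equation}\label{one}
O\big(\sigma^{-j}(n_{s+j}/\sigma+e_{s+j})\big).
\end{equation}
For all other $y$ they are $O(n_{s+j}+e_{s+j})$.

Now apply \eqref{inc} once more, starting from any point of level $s$. The new second coordinate has mean $x+y/2+O(1)$, which lies between $s/2-O(1)$ and $0.43m$. By Hoeffding's inequality, it falls outside $[s/5,0.6m]$ with probability at most $2e^{-s/8}=O(\sigma^{-3})$. So \eqref{one} bounds $I_s(P^2\partial^jf^\circ)$, and summing over $s$ proves \eqref{claim}.

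The functions $\partial w$ and $\partial^2w$ vanish at the origin. From \eqref{comm} and \eqref{claim} we obtain
\begin{equation}\label{der}
\max|\partial w|\le\sum_sI_s(\partial w)\lesssim\sigma^{-1},\qquad
\max|\partial^2w|\le\sum_sI_s(\partial^2w)\lesssim2^{-A}\sigma^{-2}.
\end{equation}

\emph{The large case: decomposition.} In the window, define
\begin{gather*}
c_s=\partial w(z,s-1-z),\qquad a_s=w(z,s-z)+c_s(ks/m-z),\\
r_s(x)=w(x,s-x)-w(z,s-z)-c_s(x-z),\qquad g'(x,s-x)=r_s(\hat x).
\end{gather*}
On the two levels adjacent to the window, these formulas agree with the convention made above. Let $g=w-a-\sum_sc_s\chi_s-g'$. At a point of the band in the window, we have $\hat x=x$ and $|x-ks/m|\le5h\le A^5\sqrt{\nu_s}$. So $g$ vanishes on the band.

For $|x-z|\le3h$, the remainder $r_s(x)$ is a sum of $O(h^2)$ values of $\partial^2w$ at level $s-2$, whose first coordinates do not depend on $s$. Along an edge from level $s$ to level $s+1$, the function $g'$ therefore changes by $O(h^2I_{s-2}(\partial^2w)+h\max|\partial^2w|)$. Summing over $O(h)$ levels and using \eqref{der} gives $\|g'\|\lesssim2^{-A}$.

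By \eqref{der} again, $\sum_s|c_{s+1}-c_s|\lesssim\sigma^{-1}$ and $\sum_s|c_s|\lesssim1$. In the window and next to it, both $\chi_s(x,s-x)$ and $ks/m-z$ are $\lesssim\sigma$ in absolute value, and they change by $\lesssim1$ along an edge. Their products with $c_s$ thus have norm $\lesssim1$. What remains of $a_s$ is the value of $w$ along a single chain, which follows $x=z$ across the window. Hence $\|a\|\lesssim4^A$, and then $\|g\|\lesssim4^A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ulam}]
The average of $\pi^{-1}R(\pi v)$ over all permutations is an anonymous rule. It satisfies $\eps$-revenue additivity and is within $\eps$ of $R$. So we may assume that $R$ is anonymous. Take $\Lambda$ from Lemma \ref{lin}. Since $\Lambda_b(\chi_s)$ is a positive multiple of $b_s$, we can choose $b$ so that $\Lambda'=\Lambda-\Lambda_b$ vanishes on every $\chi_s$. The functional $\Lambda'$ is $10\eps$-coherent, and its dual has the same two properties.

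Take $f$ from Lemma \ref{short}, applied to $\Lambda'$, and decompose $w=T^Af^\circ$ by Lemma \ref{smooth}. By \eqref{T}, $|\Lambda'(f^\circ)-\Lambda'(w)|\le10\cdot4^A\eps$. By \eqref{coh} with a single class, $|\Lambda'(a)|\le10\eps\|a\|$. Lemma \ref{tail} bounds $\Lambda'(g)$, and $|\Lambda'(g')|\le\|\Lambda'\|\|g'\|$. Altogether,
$$
\|\Lambda'\|\le A^{O(1)}\Big(4^A\eps+\big(2^{-A}+4^Ae^{-A^2}\big)\|\Lambda'\|\Big).
$$
Fix $A$ so large that the coefficient of $\|\Lambda'\|$ on the right is at most $1/2$. This choice does not depend on $m$, $\eps$ or $R$. Then $\|\Lambda'\|=O(\eps)$, so $|R_K(v)-R^b_K(v)|=O(\eps)$ for all $v\in\G$ and $|K|=k$. The theorem follows from \eqref{ksets}.
\end{proof}

\subsection{The treatment of dummies}

We can now prove the main result. From here on, $A$ is the absolute constant just fixed.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following holds for all $m\ge3$ and $\eps\ge0$. If two rules $R$ and $R'$ on $\G$ satisfy $\eps$-anonymity and $\eps$-revenue additivity, and $\dum(R,R')\le\eps$, then
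$$\dist(R,R')\le C\sqrt\eps .$$
\end{theorem}

\begin{proof}
Approximate $R$ and $R'$ by $R^b$ and $R^{b'}$, using Theorem \ref{ulam}. After multiplying $\eps$ by a constant, we have
\begin{equation}\label{hyp}
R^b_K(v)\ge-\eps\ \text{ and }\ R^{b'}_K(v)\ge-\eps\ \text{ for all $K$ and $v$},\qquad\dum(R^b,R^{b'})\le\eps .
\end{equation}
We may assume that $0<\eps\le1/100$: larger values are trivial, and $\eps=0$ follows by taking limits. Let $d=b-b'$, and let $\Phi(s)=d_1+\dots+d_s$ for $0\le s\le m-1$. By \eqref{ksets}, it is enough to prove that $\|\Lambda_d\|=O(\sqrt\eps)$.

\medskip
\emph{Step 1: non-negativity controls short sums.} We show that, for all $s$ and $s'$,
\begin{equation}\label{step1}
|\Phi(s')-\Phi(s)|=O\big(|s'-s|+\sqrt{\eps s}\big).
\end{equation}
In this step, take $K$ of size $\lceil\eps m\rceil$, and let $\delta=|K|/m\le1/2$. Let $J\subseteq\{1,\dots,m-1\}$ be an interval with first element $s$ and $|J|\le1+\sqrt{\eps\nu_s}$. For $t\in J$ we have $|\nu_t-\nu_s|\le\nu_s/2$, so the variance $V_t$ of $U_t$ is of order $\delta\nu_s$. Put
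$$
H^2=2\max_{t\in J}(3V_t+1),\qquad q_t=\E[U_t\clip_H(U_t)] .
$$
Then $H$ is of order $1+\sqrt{\eps\nu_s}$, and $V_t\ge q_t\ge V_t-\E U_t^4/H^2\ge V_t/2$.

Let $w(S)=\clip_H(|S\cap K|-\delta|S|)$ if $|S|\in J$, and $w(S)=0$ otherwise. Adding a museum changes $w$ by at most $1$ within $J$, and by at most $H$ on entering or leaving $J$. So there is a function $u$ of $|S|$ alone, with $u(\emptyset)=0$ and $u(M)=2H+|J|-1$, such that $(u\pm w)/u(M)\in\G$. Applying \eqref{cov} and \eqref{hyp} to these two problems gives
$$
\Big|\sum_{t\in J}b_tq_t/\nu_t\Big|\le(\delta+\eps)u(M)=O(\delta H).
$$
The same holds, with the same $H$, for every initial segment of $J$.

The derivative of $x\clip_H(x)$ is at most $2|x|$ in absolute value, and $\E(U_{t+1}-U_t)^2\le\delta$. The Cauchy--Schwarz inequality gives $|q_{t+1}-q_t|=O(\delta\sqrt{\nu_s})$ within $J$. Hence both the maximum and the total variation of $\nu_t/q_t$ on $J$ are $O(1/\delta)$. Summation by parts yields $|\sum_{t\in J}b_t|=O(1+\sqrt{\eps\nu_s})$, and likewise for $b'$.

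Now cut an arbitrary interval, from left to right, into such intervals $J$ of maximal length. Each complete piece contributes at most a constant times its length. The last piece contributes $O(1+\sqrt{\eps t})$, where $t$ is its first element, because $\nu_t\le t$. This proves \eqref{step1}.

\medskip
\emph{Step 2: dummies control long sums.} We show that, for $0\le s\le s'\le m-1$,
\begin{equation}\label{step2}
|\Phi(s')-\Phi(s)|=O\big(\eps(s'-s)+\sqrt{\eps s'}\big).
\end{equation}
Let $1\le\kappa\le\lfloor m/2\rfloor$ and $t=m-\kappa$. Choose integers $0=\xi_0<\xi_1<\dots<\xi_t=m-1$ uniformly at random, and put $F_\kappa(r)=\E\Phi(\xi_r)$. Thus $F_1=\Phi$. Computing the probability that $\xi_{r-1}<s\le\xi_r$ gives
$$
F_\kappa(r)-F_\kappa(r-1)=\frac{m-1}t\sum_sd_s\alpha_s,\qquad
\alpha_s=\binom{s-1}{r-1}\binom{m-1-s}{t-r}\Big/\binom{m-1}t .
$$
Consider the problem in which $v(S)=1$ if $S$ contains at least $r$ of $t$ given museums, and $v(S)=0$ otherwise. It has $\kappa$ dummies, and each dummy $i$ has $v_s^{-i}-v_s^{+i}=\alpha_s$. By \eqref{hyp}, $(\kappa/m)|\sum_sd_s\alpha_s|\le\eps$. Therefore
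\begin{equation}\label{lip}
|F_\kappa(r)-F_\kappa(r-1)|\le2\eps m/\kappa .
\end{equation}

Let $\kappa\le\kappa'\le\lfloor m/2\rfloor$ and $t'=m-\kappa'$. Sampling in two stages shows that $F_{\kappa'}(r)=\E F_\kappa(\zeta_r)$, where $0=\zeta_0<\dots<\zeta_{t'}=t$ are uniformly random integers. The standard formulas for order statistics of a sample without replacement give
\begin{equation}\label{order}
\E\zeta_r=\frac{rt}{t'},\qquad
\operatorname{Var}\zeta_r=\frac{r(t'-r)\,t\,(t-t')}{t'^2(t'+1)}\le\frac{4r(\kappa'-\kappa)}m .
\end{equation}
Fix $s\ge1$, and let $r_\kappa$ be an integer nearest to $s(m-\kappa)/(m-1)$. If $\kappa'\le2\kappa$, then \eqref{lip} and \eqref{order} imply
$$
|F_{\kappa'}(r_{\kappa'})-F_\kappa(r_\kappa)|=O\Big(\frac{\eps m}\kappa\big(1+\sqrt{s\kappa/m}\big)\Big).
$$
Let $\lambda=\max(\eps,\sqrt{\eps/s})\le1/10$. Start at $\kappa_0=\lceil\lambda m\rceil$ and double $\kappa$ until it reaches $\kappa_1=\lfloor m/2\rfloor$, shortening the last step if necessary. The errors form two geometric series, so
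$$
|F_{\kappa_1}(r_{\kappa_1})-F_{\kappa_0}(r_{\kappa_0})|=O\big(\eps/\lambda+\eps\sqrt{s/\lambda}\big)=O(\sqrt{\eps s}).
$$

Next, write $F_{\kappa_0}(r_{\kappa_0})=\E\Phi(\xi)$, and use \eqref{order} with $(\kappa,\kappa')=(1,\kappa_0)$, noting that $\kappa_0-1\le\lambda m$. If $\eps s\ge1/16$, then $\lambda\le4\eps$ and $\E|\xi-s|=O(1+\sqrt{\lambda s})=O(\sqrt{\eps s})$. If $\eps s<1/16$, then $\lambda s=\sqrt{\eps s}<1/4$. In that case $r_{\kappa_0}=s$, so $\xi\ge s$ and $\E(\xi-s)\le2\lambda s=2\sqrt{\eps s}$. In both cases \eqref{step1} gives $|F_{\kappa_0}(r_{\kappa_0})-\Phi(s)|=O(\sqrt{\eps s})$.

We conclude that $\Phi(s)=F_{\kappa_1}(r_{\kappa_1})+O(\sqrt{\eps s})$, and this is also true for $s=0$. By \eqref{lip}, the increments of $F_{\kappa_1}$ are $O(\eps)$. This proves \eqref{step2}.

\medskip
\emph{Step 3: from partial sums to all problems.} Reversing the order of the coordinates of $b$ turns $R^b(v)$ into $R^b(v^*)$, and $\Lambda_b$ into $\Lambda_b^*$. Since $v$ and $v^*$ have the same dummies, reversing both $b$ and $b'$ preserves \eqref{hyp}, and hence \eqref{step2}. By Lemma \ref{short}, we may therefore assume that $\|\Lambda_d\|\le2|\Lambda_d(f^\circ)|$ for some staircase $f$ with $z(f)\le k/2$.

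Take $|K|=k$ again, and let $\tau$ be the first $s$ with $f^\circ_K(S_s)=1$. Then
$$
\Lambda_d(f^\circ)=\sum_sd_s\,\frac{\ell_s}{\nu_s},\qquad\ell_s=\E[U_s1_{\tau\le s}],
$$
and $\ell_s=0$ outside the window. In the small case there are $O(1)$ terms, and each is $O(\sqrt\eps)$ by \eqref{step2}.

In the large case, the window has length $O(\sigma)$. On it, $\nu_s$ is of order $\sigma^2$ and $|\ell_s|=O(\sigma)$. The process $U_s/(m-s)$ is a martingale, so
$$
\ell_{s+1}-\ell_s=-\frac{\ell_s}{m-s}+\E[U_{s+1}1_{\tau=s+1}] .
$$
We always have $\tau\le3z+5h+1\le0.52m$, so Doob's $L^2$ inequality gives $\E|U_\tau|=O(\sigma)$. Thus the total variation of $\ell_s$ is $O(\sigma)$, and that of $\ell_s/\nu_s$ is $O(1/\sigma)$. By \eqref{step2}, the sum of $d_s$ over any interval in the window is $O(\sigma\sqrt\eps)$. Summation by parts gives $|\Lambda_d(f^\circ)|=O(\sqrt\eps)$.
\end{proof}

The first part of the following corollary is the quantitative Shapley theorem. The second is a stable counterpart, on $\G$, of Theorem 3 in \citet{MS23}.

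\begin{corollary}\label{cor}
Let $R$ be a rule on $\G$ that satisfies $\eps$-revenue additivity.
\begin{itemize}
\item[(a)] If $R$ satisfies $\eps$-anonymity and $\eps$-dummy, then $\dist(R,R^{Sh})\le C\sqrt\eps$.
\item[(b)] If $R$ satisfies anonymity, order preservation with dummies and independence of visits distribution, then $\dist(R,\beta R^U+(1-\beta)R^{Sh})\le C\sqrt\eps$ for some $\beta\in[0,1]$.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), apply Theorem \ref{main} with $R'=R^{Sh}$. In (b), anonymity and independence imply that every dummy always receives the same share $\beta/m$, and order preservation gives $\beta\le1$. Take $R'=\beta R^U+(1-\beta)R^{Sh}$.
\end{proof}

\subsection{Optimality of the exponent}

One might expect the linear bound of Theorem \ref{ulam} to carry over to Theorem \ref{main}. It does not. Relaxing either the agreement on dummies or additivity alone already produces the square root.

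\begin{theorem}\label{sharp}
There is an absolute constant $c>0$ such that the following holds for every even $m\ge4$, with $\eps=3/m$.
\begin{itemize}
\item[(a)] There are two rules that satisfy anonymity, revenue additivity and order preservation with dummies, with $\dum(R,R')\le\eps$ and $\dist(R,R')\ge c\sqrt\eps$.
\item[(b)] There is a rule that satisfies anonymity, dummy and $\eps$-revenue additivity, with $\dist(R,R^{Sh})\ge c\sqrt\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Define
$$
\theta_i(v)=2^{-m}\sum_{S\subseteq M}(-1)^{|S\setminus\{i\}|}v(S),\qquad
D_i(v)=\frac1{\sqrt m}\Big(\theta_i(v)-\frac1m\sum_j\theta_j(v)\Big).
$$
The map $D$ is linear and anonymous, and its coordinates add up to zero. Let $j\ne i$. Pairing $S$ with $S\cup\{j\}$ shows that $|\theta_i(v)|$ is at most $2^{-m}$ times the sum of the marginal contributions of $j$. In the Shapley rule, each of these has weight at least $1/\big(m\binom{m-1}{m/2}\big)\ge2^{1-m}/\sqrt m$. So $|\theta_i(v)|\le\frac12\sqrt m\,R^{Sh}_j(v)$. If $\mu(v)$ is the second smallest coordinate of $R^{Sh}(v)$, counted with multiplicity, it follows that
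\begin{equation}\label{D}
|D_i(v)|\le\mu(v)\le\frac1{m-1}\qquad\text{for all } i\in M .
\end{equation}
In particular, $D(v)=0$ whenever $v$ has two or more dummies.

Fix $K$ with $|K|=m/2$. Let $v_0(S)=1$ if $|S|>m/2$, or if $|S|=m/2$ and $|S\cap K|>m/4$, and let $v_0(S)=0$ otherwise. Only sets of size $m/2$ contribute to $D_K(v_0)$, since $v_0$ is constant on every other size. This gives
$$
|D_K(v_0)|=\frac2{\sqrt m}\,2^{-m}\binom m{m/2}\,\E\max(U_{m/2},0).
$$
The variance of $U_{m/2}$ is of order $m$ and its fourth moment is $O(m^2)$, so the expectation is of order $\sqrt m$. Hence $|D_K(v_0)|$ is at least a constant times $1/\sqrt m$.

For (a), take $R'=\frac12R^U+\frac12R^{Sh}$ and $R=R'+\frac14D$. By \eqref{D}, $R$ is non-negative and $\dum(R,R')\le\eps$. Order preservation is clear if there are two or more dummies. If $i$ is the only dummy and $j\ne i$, then $R_j(v)-R_i(v)\ge\frac12R^{Sh}_j(v)-\frac12\mu(v)\ge0$. The problem $v_0$ gives the lower bound.

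For (b), consider $R^{Sh}(v)+D(v)$. By \eqref{D}, a coordinate that is negative, or that is non-zero and belongs to a dummy, must be the unique minimizer of $R^{Sh}(v)$. When such a coordinate exists, replace it by zero and rescale the others so that they add up to one. The resulting rule $R$ satisfies anonymity and dummy. It is within $1/(m-1)$ of $R^{Sh}+D$, so it satisfies $\frac2{m-1}$-revenue additivity, and $\frac2{m-1}\le\eps$. At $v_0$ the minimizer is not unique, so $R(v_0)-R^{Sh}(v_0)=D(v_0)$.
\end{proof}

\begin{remark}
No hypothesis of Theorem \ref{main} can be omitted. Each of the following stays at a distance from $R^{Sh}$ that is bounded away from zero as $m$ grows.
\begin{itemize}
\item Paying marginal contributions in a fixed order satisfies revenue additivity and dummy, but not anonymity.
\item Dividing equally among the non-dummy museums satisfies anonymity and dummy, but not revenue additivity.
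\item The uniform rule satisfies anonymity and revenue additivity, but it treats dummies differently.
\item For even $m$, the value $R^{Sh}+\sqrt m\,D$ satisfies anonymity and revenue additivity, and its total payment to dummies is $O(1/\sqrt m)$ in absolute value. For large $m$ it has negative shares.
\end{itemize}
\end{remark}

\section{Conclusions}

On the domain of monotone games, rules that are nearly anonymous and nearly independent of timing cannot disagree much unless they disagree about dummies. This holds uniformly in the number of agents, with a square-root bound that is optimal. In this sense the closing belief of \citet{MS23} is correct well beyond their model. On the original museum domain the corresponding fact is elementary, because each pass holder divides the museums into dummies and a single group of equals. Pass holders with general requirements have no such structure.

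Several papers on TU-games relax the null player axiom while keeping the remaining axioms exact. \citet{CH13} characterize the egalitarian Shapley values using a sign condition on the payoffs of null players. \citet{GMS26} relate the same kind of solution to a neutrality condition for null players. \citet{Fe26} obtains the egalitarian Shapley values from an axiom that he also calls $\eps$-dummy; it fixes the payoff of a dummy exactly, whereas ours only bounds the total. Corollary \ref{cor} shows that these values continue to describe a rule with an unconditional payment to dummies when additivity holds only approximately.

Three questions remain open. Our constant $C$ is very large, and we have not tried to optimize it. We use $\eps$-revenue additivity for any number of periods, and we do not know whether two periods would suffice. Finally, we use approximate anonymity, and we do not know whether equal treatment of equals could replace it.

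\end{document}
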